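# Approximating the Cost–Radius Frontier: A Logarithmic Tradeoff in Every Metric and a Bicriteria Scheme in the Manhattan Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathrm{OPT}(D)$ be the least length of a terminal-only spanning tree with source radius at most $D$. For fixed $\varepsilon,\delta>0$, we give a deterministic polynomial-time algorithm that, in every finite metric, finds a tree of radius at most $(1+\varepsilon)D$ and length at most $(1+\ln(1+1/\varepsilon)+\delta)\,\mathrm{OPT}(D)$. The leading term $\ln(1/\varepsilon)$ is optimal as $\varepsilon\to0$ unless P = NP. Consequently, a constant number of trees computed in polynomial time cover every spanning tree within a factor $1.807$ in both objectives. This answers a question of Zhu. In the Manhattan plane, and in every metric of fixed doubling dimension, both factors drop to $1+\varepsilon$, even when each terminal has its own deadline.

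## 1. Introduction

A routing tree can be compared with a bound or with another tree. For three decades, the cost–radius literature has mostly chosen the bound.

Cong et al. posed the minimum-cost bounded-radius problem in 1992 [6]. Their construction is measured against the minimum spanning tree (MST) for length and against direct connections for radius, as are the shallow-light trees of [2, 9]. The Prim–Dijkstra family made the tradeoff practical [1]. Zhu recently proved the terminal-only Manhattan problem weakly NP-complete and gave a height partition that is within a factor two of both bounds [20]. In arbitrary metrics, that paper shows, no single tree can guarantee less.

The obstruction arises because the two bounds need not be attainable together. A designer needs something else: for every tree that exists, a computed tree that is nearly as short and nearly as shallow. Zhu left open whether a portfolio of trees can give such a guarantee below two.

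Comparing with an optimal tree is difficult because its paths do two jobs. They bring the signal to distant terminals on time, and they span the terminals along the way. Choosing fast paths first and spanning afterward can pay for the same wire twice. We show that a bounded number of paths can be optimized for both jobs at once, in any metric.

We obtain four results. All accuracy parameters are fixed constants, and all algorithms are deterministic and polynomial.

- In every metric, relaxing the radius by a factor $1+\varepsilon$ permits a length factor $1+\ln(1+1/\varepsilon)+\delta$. To our knowledge, the best earlier factor depending only on $\varepsilon$ was $1+1/\varepsilon$.
- A portfolio of constant size covers the entire frontier within $1.807$ in every metric.
- In fixed doubling dimension, including the Manhattan plane, both factors become $1+\varepsilon$, also for individual deadlines.
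- Unless P = NP, the logarithm is tight up to a lower-order term. Without radius relaxation, metrics of bounded doubling dimension then admit no constant factor.

## 2. The Cost–Radius Frontier

### 2.1 Model

Let $(V,d)$ be a rational metric on $n\ge2$ terminals with source $r$. Trees span $V$ and have no additional vertices. Write $L(T)$ for total length and $R(T)=\max_v d_T(r,v)$. Fix an MST $T_M$ of length $M$, and put $\Delta=\max_v d(r,v)$. Then $\Delta\le M\le n\Delta$. For $D\ge\Delta$, define
$$\mathrm{OPT}(D)=\min\{L(T):R(T)\le D\}.$$

A set of trees is a **$c$-portfolio** if, for every spanning tree $T$, some member $T'$ has $L(T')\le cL(T)$ and $R(T')\le cR(T)$.

A metric has doubling dimension at most $q$ if every ball is covered by $2^q$ balls of half the radius. Subsets of the Manhattan plane have bounded doubling dimension.

It suffices to construct connected graphs, since passing to a shortest-path tree increases neither length nor any source distance.

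**Example (A frontier that encodes domination).** Take a graph $G$ of maximum degree at most $b$, and let $0<\lambda\le1$. Place its vertices at distance $1$ from a new source. Two vertices have distance $\lambda$ if adjacent and $2\lambda$ otherwise. In any tree of radius below $1+2\lambda$, the children of $r$ dominate $G$. Conversely, a dominating set of size $s$ gives a tree of radius at most $1+\lambda$ and length at most $s(1+\lambda b)$.

### 2.2 Constructions and their guarantees

For every $H>0$, Zhu's height partition [20] computes a tree with
$$R\le\Delta+H,\qquad L\le(1+\Delta/H)M. \tag{1}$$

Khuller, Raghavachari and Young obtain per-terminal stretch $\alpha$ with length at most $(1+2/(\alpha-1))M$, and ask whether the best length for a given stretch can be approximated [9].

The closest work on that question is by Le, Solomon, Than, Tóth and Zhang [10]. In the Euclidean plane, they find a terminal-only tree of stretch $1+O(\varepsilon\log(1/\varepsilon))$ whose length is $O(\log^2(1/\varepsilon))$ times the optimum for stretch $1+\varepsilon$. Theorem 4 gives stretch $\alpha+\varepsilon$ at $1+\varepsilon$ times the optimum for any stretch $\alpha$. Their algorithm is much faster and permits subconstant $\varepsilon$.

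### 2.3 Neighboring models

When cost and delay are independent, Marathe et al. lose a logarithm of $n$ in both objectives [11]. Planar graphs admit polylogarithmic cost factors with $1+\varepsilon$ delay slack [7, 8]. The scalar cost–distance objective has a $1.698$-approximation in the spanning case [14], but imposes no radius bound. Nagarajan and Ravi obtain an $(O(\log(1/\varepsilon)),1+\varepsilon)$ guarantee for distance-constrained vehicle routing, where the objective counts tours [12].

Several ingredients below have precedents. The outer loop is Zelikovsky's relative greedy method [18]. Traub and Zenklusen run that method on large components that are thin enough for dynamic programming [17]. Sweeps by source distance and by chains of small cuts appear in orienteering and path TSP [3, 16, 19]. Appendix C uses source-centered nets as in [10] and tour shortcuts as in [2, 6]. Our main structural step is Lemma 7, which makes on-time paths compatible with small cuts of one fixed MST.

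## 3. New Theory

### 3.1 A logarithmic tradeoff in every metric

**Theorem 1 (Logarithmic tradeoff).** Fix rational $\varepsilon,\delta>0$. Given a finite metric and $D\ge\Delta$, put $H=\varepsilon D$. A deterministic polynomial-time algorithm returns a tree with
$$R\le D+H,\qquad L\le\bigl(1+\ln(1+\Delta/H)+\delta\bigr)\,\mathrm{OPT}(D). \tag{2}$$

*Proof sketch.* Maintain a set of terminals already reached on time, and a potential that pays for finishing by height partition. The potential starts near the length bound in (1). An optimal tree splits into small families of paths whose total length, plus the potential they leave, is about $\mathrm{OPT}(D)$. We can optimize over such families, so greedy selection loses only the logarithm of the initial ratio. Appendix B gives the full proof.

**Corollary 2 (A portfolio below two).** In every finite metric, a $1.807$-portfolio of constant size can be computed in polynomial time.

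Small approximate Pareto sets exist for general reasons [13]. The content of the corollary is that this one can be found efficiently.

### 3.2 Critical sinks and the Manhattan plane

Routing with a few identified critical sinks is a classical formulation [4]. With path length as delay, it has a bicriteria scheme without any geometric assumption.

**Theorem 3 (Critical sinks).** In any finite metric, let $k\ge1$ nonroot terminals $z$ have deadlines $D_z\ge d(r,z)$. Let $L^*$ be the least length of a spanning tree meeting them. For $\gamma,\eta\in(0,1]$, one can find in $(n/\eta)^{O(k^2/\gamma^2)}$ arithmetic operations a spanning tree with
$$L(T)\le(1+\gamma)L^*,\qquad d_T(r,z)\le D_z+\eta\Delta\quad\text{for each such }z.$$

In fixed doubling dimension, constantly many critical sinks can represent all the others.

**Theorem 4 (Bicriteria scheme).** Fix $q\ge1$ and $\varepsilon\in(0,1]$. Suppose the metric has doubling dimension at most $q$, and each terminal has a deadline $D_v\ge d(r,v)$. Let $L^*$ be the least length of a tree meeting all deadlines. A deterministic polynomial-time algorithm returns a tree with
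$$L(T)\le(1+\varepsilon)L^*,\qquad d_T(r,v)\le D_v+\varepsilon\,d(r,v)\quad(v\in V).$$

**Corollary 5 (The whole frontier).** For fixed doubling dimension and fixed $\varepsilon>0$, a $(1+\varepsilon)$-portfolio of constant size can be computed in polynomial time. It can be chosen so that, for all $x\ge0$ outside a set of measure at most $\varepsilon$, some member has
$$R\le D,\qquad L\le(1+\varepsilon)\,\mathrm{OPT}(D),\qquad\text{where }D=\Delta e^x.$$

### 3.3 The hardness boundary

**Theorem 6 (Limits).** Assume P ≠ NP.

1. There is a constant $C$ such that, for every sufficiently small fixed rational $\varepsilon>0$, no polynomial-time algorithm guarantees both $R\le(1+\varepsilon)D$ and $L\le(\ln(1/\varepsilon)-C\ln\ln(1/\varepsilon))\,\mathrm{OPT}(D)$ in all metrics.
2. For some constant $q$, no polynomial-time algorithm guarantees both $R\le D$ and $L=O(\mathrm{OPT}(D))$ in all metrics of doubling dimension at most $q$.

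The first part matches the leading term of Theorem 1. The second shows that the exceptional set in Corollary 5 cannot be removed at that level of generality. Neither construction is embedded isometrically in the Manhattan plane.

## 4. The Algorithm: Narrow Trunks and a Height Partition

### 4.1 Narrow trunks

Let $B\ni r$ be a set of **base** terminals, each joined directly to $r$. A **trunk** $S$ consists of a set $V(S)\subseteq V\setminus B$ and an acyclic choice of a parent in $V(S)\cup B$ for each of its vertices. Its length $L(S)$ is the total length of the parent edges. Arrival times are
$$a(b)=d(r,b)\quad(b\in B),\qquad a(v)=a(u)+d(u,v)\quad(u\text{ the parent of }v).$$

A trunk is **$K$-narrow** if there is a chain $\emptyset=X_0\subset\dots\subset X_m=V$ such that:

1. at most $K$ edges of $T_M$ leave each $X_i$;
2. each *layer* $X_i\setminus X_{i-1}$ contains at most $K$ trunk vertices;
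3. every trunk vertex in $X_i$ has its parent in $X_i\cup B$, and at most $K$ of them have a child outside $X_i$.

A narrow trunk may still contain almost every terminal.

**Lemma 7 (Narrowing).** Let $S$ have arrival times at most $\tau$ and at most $k$ marked vertices, including all its leaves. Let $\Lambda>1$ and $K\ge5k$. Suppose the MST edges with an endpoint within $\tau/\Lambda$ of $V(S)$ have total length at most $W$.

Then some $K$-narrow trunk on a subset of $V(S)$ contains all marked vertices and reaches none of its vertices later than $S$ does. Its edges outside $S$ have total length at most
$$\frac{k\tau}{\Lambda-1}+\frac{k\Lambda W}{K}. \tag{3}$$

### 4.2 Pricing the rest of the tree

Give the edges of $T_M$ nonnegative weights $w$. For $A\ni r$, let $f_w(A)$ be the least weight of a subforest of $T_M$ joining every terminal to $A$. Kruskal's algorithm, with $A$ contracted, gives
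$$f_w(A)=\int_0^\infty c_t(A)\,dt, \tag{4}$$
where $c_t(A)$ counts the components of $(V,\{e\in T_M:w(e)\le t\})$ that miss $A$.

For $w=d$, these threshold components are also those of the complete metric graph. Hence $f_d(A)$ is at most the length of *any* edge set joining every terminal to $A$.

Given penalties $p(v)\in[0,\infty]$, define
$$\Psi(A)=f_w(A)+\sum_{v\notin A}p(v). \tag{5}$$

**Lemma 8 (Searching narrow trunks).** Given $A\supseteq B$, $\theta\ge0$, $\eta\in(0,1]$, and vertex deadlines at most $2n\Delta$, assign each trunk the value
$$\theta L(S)+\Psi(A\cup V(S)).$$
In $(n/\eta)^{O(K)}$ arithmetic operations, one can find a trunk whose vertices miss their deadlines by at most $\eta\Delta$. Its value is at most that of every $K$-narrow trunk whose vertices meet their deadlines.

### 4.3 The greedy loop

Appendix B specifies the base, the potential, and parameters $\gamma$ and $\kappa\approx\Delta/H$.

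> **Algorithm 1: LogTradeoff$(V,r,D)$**
>
> 1. If $M\le D$, return $T_M$.
> 2. Join the base $B$ to $r$, and set $A\leftarrow B$.
> 3. Choose the least integer $J$ with $(1+\gamma)^J\ge1+\kappa$.
> 4. For $\theta=(1+\gamma)^{J-1},\dots,(1+\gamma),1$, repeatedly obtain a trunk $S$ from Lemma 8. If $\theta L(S)+\Psi(A\cup V(S))<\Psi(A)$, buy $S$ and add $V(S)$ to $A$. Otherwise move to the next $\theta$.
> 5. Connect the remaining terminals by the two-threshold height partition of Lemma 9.
> 6. Return a shortest-path tree of the purchased edges.

## 5. Discussion

### 5.1 What is resolved, and what remains

The below-two portfolio question has a positive answer in every metric. The price of a small radius relaxation is determined to leading order. The best common factor in arbitrary metrics lies above one, unless P = NP, and is at most $1.807$. We do not determine it.

Corollary 5 meets most radius bounds exactly, but its exceptional set depends on the instance. We do not obtain a Manhattan approximation scheme that meets every radius bound exactly. Nor do we address the single-tree planar question of [20]. The polynomial exponents are large, and no implementation is claimed.

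### 5.2 Why no geometric dissection is needed

A dynamic program needs a short description of the terminals it has already handled. Geometric schemes use cells. Here the description is a short list of MST edges, because a vertex set is determined by its cut in a spanning tree and by the side containing $r$.

The level sets of arrival time provide such cuts. Levels that cross many MST edges occupy little total time, so a path can bypass them cheaply. Geometry is needed only to bound the number of critical sinks.

## 6. Conclusion

Once the comparison is with attainable trees, the hyperbolic cost–radius guarantee becomes logarithmic in every metric. In the Manhattan plane, the loss in both objectives can be any fixed positive amount. Both conclusions follow from optimizing a few on-time paths together with the spanning work they replace.

## Appendix A. Narrow Trunks and Critical Sinks

### A.1 Proof of Lemma 7

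**Making arrival times Lipschitz.** Suppose trunk vertices $u,v$ satisfy $a(v)-a(u)>\Lambda d(u,v)$. Make $u$ the parent of $v$, and remove vertices that are neither marked nor ancestors of marked vertices. No cycle appears, because $a(u)<a(v)$.

No arrival time increases. The subtree of $v$ contains a marked vertex, so the sum of the marked arrival times falls by more than $(\Lambda-1)d(u,v)$. That sum starts at no more than $k\tau$. There are finitely many trunks, so repetition terminates, having added length at most $k\tau/(\Lambda-1)$.

For the resulting trunk, define on all of $V$
$$\varphi(v)=\min\Bigl\{\tau,\ \min_{u\in V(S)}\bigl(a(u)+\Lambda d(u,v)\bigr)\Bigr\}.$$
This function is $\Lambda$-Lipschitz and equals $a$ on the trunk. It equals $\tau$ at distance greater than $\tau/\Lambda$ from the trunk.

**Choosing the chain.** For $0\le t<\tau$, let $N(t)$ count the MST edges leaving $\{v:\varphi(v)\le t\}$. Then
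$$\int_0^\tau N(t)\,dt=\sum_{uv\in T_M}|\varphi(u)-\varphi(v)|\le\Lambda W.$$
Call $t$ *heavy* if $N(t)>K$. Heavy levels have measure at most $\Lambda W/K$. The chain consists of $\emptyset$, $V$, and the sets $\{\varphi\le t\}$ for nonheavy $t$. It satisfies condition 1.

An edge from a trunk vertex $u$ to its child $v$ *spans* the levels in $[a(u),a(v))$. Edges spanning the same level have disjoint subtrees below them, each with a marked vertex. At most $k$ edges therefore span any level. Since arrival times increase along edges, condition 3 holds.

A trunk edge inside one layer spans only heavy levels. All such edges together have length at most $k\Lambda W/K$.

**Bypassing heavy levels.** Call a trunk vertex *key* if it is marked, has at least two children, or has its parent in $B$. There are at most $3k$ key vertices. Every other trunk vertex has exactly one child.

Remove each nonkey vertex whose parent and child both lie in its layer. Replace each maximal run of removed vertices by a direct edge. By the triangle inequality, arrival times do not increase, and the new edges have total length at most $k\Lambda W/K$.

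Edges between different layers are unchanged, so condition 3 persists. A layer retains at most $3k$ key vertices, $k$ other vertices with an earlier parent, and $k$ with a later child. This proves condition 2 and the bound (3). ∎

### A.2 Proof of Lemma 8

For any $A'\ni r$, the value $f_w(A')$ is the least weight of an assignment of distinct incident MST edges to the vertices outside $A'$. Indeed, orienting a minimal forest toward $A'$ gives such an assignment. Conversely, following assigned edges never immediately retraces an edge. In a tree, that walk is a simple path, and it must end in $A'$.

For timing only, round all distances down to multiples of $\eta\Delta/n$. Any arrival time decreases by at most $\eta\Delta$. Only $O(n^2/\eta)$ rounded times can meet a deadline.

A **state** consists of:

- a set $X$ left by at most $K$ MST edges;
- for each of those edges, one endpoint called its *owner*;
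- at most $K$ *open* trunk vertices in $X$, with rounded arrival times.

The cut edges and the side containing $r$ determine $X$. There are therefore $(n/\eta)^{O(K)}$ states.

A transition from $X$ to $X'\supsetneq X$ requires the same owners on common cut edges. It chooses at most $K$ new trunk vertices in $(X'\setminus X)\setminus B$. Their parents are chosen acyclically among the base, the open vertices, and the new vertices. The resulting rounded times must meet the deadlines. The next open list is a subset of the old open vertices and the new vertices, with their times unchanged.

Let $Y$ consist of the vertices of $X'\setminus X$ that are neither new trunk vertices nor in $A$. The transition pays three amounts:

- $\theta$ times the true length of the new parent edges;
- the penalties of $Y$;
- the least weight of an assignment of distinct incident MST edges to $Y$, where a vertex may use an edge inside the layer or a cut edge it owns.

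The last amount is computed by bipartite matching, and is infinite if no assignment exists.

Find a cheapest state path from $\emptyset$ to $V$. Every state path defines a trunk meeting the rounded deadlines. An MST edge joining different layers keeps one owner throughout, so the matchings combine into a valid assignment. The path therefore costs at least the value of its trunk.

Conversely, take a $K$-narrow trunk meeting the deadlines, together with an optimal assignment. Its chain gives a state path costing at most its value: keep open the trunk vertices with a later child, and let each assigned edge be owned by its user. ∎

### A.3 Proof of Theorem 3

Take an optimal tree $T^*$ and $B=\{r\}$. Its paths to the critical sinks form a trunk. Mark those sinks and apply Lemma 7 with
$$\tau=L^*,\qquad W=M,\qquad\Lambda=1+2k/\gamma,\qquad K=\lceil2k\Lambda/\gamma\rceil.$$
The new edges cost at most $\gamma L^*$. If $S'$ is the narrowed trunk, the edges of $T^*$ outside $S'$ join every terminal to $B\cup V(S')$. Thus
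$$L(S')+f_d(B\cup V(S'))\le(1+\gamma)L^*.$$

Use Lemma 8 with $A=B$, $\theta=1$ and $w=d$. Give the critical sinks infinite penalty and all other vertices zero penalty. Since the star is feasible, $L^*\le n\Delta$. We may therefore cap the deadlines at $n\Delta$ and give that deadline to all other vertices. The returned trunk and its cheapest completing forest prove the theorem. ∎

## Appendix B. Complete Proof of the Logarithmic Tradeoff

If $M\le D$, the MST is feasible and optimal. Otherwise scale so that $D=1$, and write $L^*=\mathrm{OPT}(1)\ge M>1$. Choose the reciprocal of an integer $\gamma\le\min\{1,\varepsilon\}/4$, and set
$$\rho=\gamma^2,\qquad\sigma=\gamma^3,\qquad H_0=\varepsilon-\gamma,\qquad\kappa=\frac{\Delta}{\varepsilon-2\gamma}.$$

We use one packing fact, obtained by doubling a tree into a tour. A tree of length $\ell$ has at most $1+2\ell/s$ vertices at pairwise distances greater than $s$.

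### B.1 The base and the potential

Call $v$ **crowded** if the MST edges with an endpoint within $\sigma$ of $v$ have total length at least $1/\gamma$. Choose a maximal set of crowded vertices at pairwise distances greater than $2\sigma$. Together with $r$, they form $B$.

Each MST edge is counted by at most two chosen vertices. There are thus at most $2\gamma M$ of them, and joining them to $r$ costs at most $2\gamma M$. Every crowded vertex is within $2\sigma\le\rho$ of $B$.

Among vertices farther than $\rho$ from $B$, choose a maximal set $Z$ with pairwise distances greater than $\rho$. No vertex of $Z$ is crowded, and every terminal is within $\rho$ of $B\cup Z$. Packing applied to $Z\cup\{r\}$ gives $|Z|\le2M/\rho$.

Call an MST edge *short* if $d(e)\le\rho$, and *long* otherwise. Assign each short edge a point $z(e)\in B\cup Z$ within $\rho$ of one endpoint. Define $\Psi$ by (5), using
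$$w(e)=\begin{cases}d(e)&e\text{ short},\\(1+\kappa)d(e)&e\text{ long},\end{cases}
\qquad p(v)=\kappa\sum_{e\text{ short}:\ z(e)=v}d(e).$$

This potential has three properties:
$$\Psi(A)\le(1+\kappa)M, \tag{6}$$
$$\Psi(A)=f_d(A)\quad\text{if }A\supseteq B\cup Z, \tag{7}$$
$$\Psi(A)-\Psi\Bigl(A\cup\bigcup_iU_i\Bigr)\le\sum_i\bigl(\Psi(A)-\Psi(A\cup U_i)\bigr). \tag{8}$$

For (6), each MST edge contributes at most $(1+\kappa)d(e)$ in weight and penalty together. For (7), all penalties vanish, and every component at threshold $\rho$ meets $A$. Below that threshold, the integrands in (4) agree for $w$ and $d$.

For (8), equations (4) and (5) express $\Psi$ as a nonnegative combination of indicators that a fixed set misses $A$. Each indicator satisfies (8). This representation also shows that $\Psi$ is nonincreasing.

### B.2 A height partition with two thresholds

**Lemma 9 (Completion).** Suppose purchased edges reach every vertex of $A\supseteq B$ by time $1+5\sigma$. In polynomial time, one can add edges of length at most $(1+2\gamma)\Psi(A)$ so that every terminal is reached by time $1+\varepsilon$.

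*Proof.* Let $F$ be a minimal forest attaining $f_w(A)$, with each tree rooted in $A$. Call a vertex *near* if it is within $2\rho$ of $A$, and *far* otherwise. Let $E$ be the total length of the edges of $F$ with a far endpoint. Such an edge is either long, or short with $z(e)\notin A$. Hence
$$L(F)+\kappa E\le\Psi(A). \tag{9}$$

Process the vertices outside $A$ from the leaves upward. Let $e_v$ be the length of the parent edge of $v$, and $h_v$ the height of the subtree still attached below $v$.

- If $v$ is near and $e_v+h_v>\gamma$, cut its parent edge and join $v$ to a nearest vertex of $A$.
- If $v$ is far and $e_v+h_v>H_0$, cut its parent edge and join $v$ to $r$.

All retained heights are at most $H_0$, since $\gamma\le H_0$. Every terminal is therefore reached by time
$$1+5\sigma+2\rho+H_0\le1+\varepsilon.$$

Charge each cut to the cut edge followed by a longest retained path below it. These paths are edge-disjoint. There are at most $L(F)/\gamma$ near cuts, and they cost at most $2\gamma L(F)$ in total.

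For a far cut at $v$, consider the first near vertex below $v$ on the charged path, if one exists. Its parent edge was retained, so that edge and the rest of the path have length at most $\gamma$. All earlier edges have far lower endpoints. In either case, more than $H_0-\gamma$ of the path's length counts toward $E$.

Far cuts consequently cost at most $\Delta E/(H_0-\gamma)=\kappa E$. Now apply (9). ∎

### B.3 The optimum supplies narrow trunks

**Lemma 10 (Witness trunks).** For some $K=O(\gamma^{-13})$, there are $K$-narrow trunks $S_i$ with arrival times at most $1+4\sigma$ such that, for $A^*=B\cup\bigcup_iV(S_i)$,
$$\sum_iL(S_i)+\Psi(A^*)\le Q:=(1+7\gamma)L^*.$$

*Proof.* Let $T^*$ be optimal. Each of its edges has length at most $1$.

**Pieces.** Take a lowest vertex whose subtree has length at least $1/\gamma$. Each child branch has length below $1/\gamma+1$. Collect branches until their total first reaches $1/\gamma$, and remove them while keeping their top vertex. Repeat.

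This divides $T^*$ into edge-disjoint rooted pieces of length at most $3/\gamma$. Apart from a final piece containing $r$, there are at most $\gamma L^*$ pieces. Every nonroot terminal is a nontop vertex of exactly one piece.

**Trunks.** In a piece with top $t$, mark the nontop vertices that lie in $Z$. Packing bounds their number by $k=7\gamma^{-3}$. From each marked vertex climb toward $t$, stopping at $t$ or just before entering $r$ or a crowded vertex. Let $U$ be the set visited. It avoids $B$ and contains no crowded vertex.

If $t\in U$, give it a new parent edge from $r$. If $c\in U\setminus\{t\}$ has its parent $s$ outside $U$, then $s$ is crowded or equals $r$. Replace $sc$ by $bc$, where $b\in B$ is nearest to $s$. This adds at most $2\sigma$ in length, and
$$d(r,b)+d(b,c)\le d_{T^*}(r,c)+4\sigma.$$
The result is a trunk on $U$ with marked leaves and arrival times at most $1+4\sigma$.

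Over all pieces, there are at most $|Z|$ replacements. Replacements and new root edges add at most
$$2\sigma|Z|+\gamma L^*\le5\gamma L^*.$$
In the resulting multigraph, the trunks are edge-disjoint. Every nonroot terminal keeps an edge to its old parent or to $B$, so all terminals remain connected to $B$.

**Narrowing.** By packing, $U$ is covered by at most $13\gamma^{-4}$ balls of radius $\sigma/2$ centered in $U$. None of the centers is crowded. Thus the MST edges with an endpoint within $\sigma/2$ of $U$ have total length at most $W=13\gamma^{-5}$.

Apply Lemma 7 with $\tau=2$, $\Lambda=29\gamma^{-4}$ and $K=2k\Lambda W/\gamma$. Then $\tau/\Lambda\le\sigma/2$, and (3) is at most $\gamma$. There are at most $\gamma L^*+1\le2L^*$ pieces. Adding all the new edges to the multigraph leaves its length at most $Q$.

The edges outside the narrowed trunks join every terminal to $A^*$. Hence $\sum_iL(S_i)+f_d(A^*)\le Q$. All marked vertices survive, so $Z\subseteq A^*$, and (7) completes the proof. ∎

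### B.4 Proof of Theorem 1

Run Algorithm 1, calling Lemma 8 with the preceding $K$, deadlines $1+4\sigma$, and $\eta=\sigma$. These deadlines are below $2n\Delta$ because $1<M\le n\Delta$. Every purchased trunk reaches its vertices by time $1+5\sigma$. Each purchase enlarges $A$, so there are at most $n$ purchases.

At the end of the phase with parameter $\theta$, every witness trunk satisfies
$$\Psi(A)-\Psi(A\cup V(S_i))\le\theta L(S_i).$$
By (8), monotonicity, and $\theta\ge1$,
$$\Psi(A)\le\Psi(A^*)+\theta\sum_iL(S_i)\le\theta Q. \tag{10}$$

During phase $\theta$, we therefore have $\Psi(A)\le(1+\gamma)\theta Q$. This follows from (10) for the previous phase, or from (6) in the first phase. A purchase that lowers the potential from $y$ to $y'$ costs at most
$$\frac{y-y'}{\theta}\le(1+\gamma)\int_{y'}^{y}\min\{1,Q/t\}\,dt.$$

The final potential is at most $Q$, and the initial one is at most $(1+\kappa)Q$. The purchased trunk length plus the final potential is therefore at most
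$$(1+\gamma)\int_0^{(1+\kappa)Q}\min\{1,Q/t\}\,dt=(1+\gamma)Q\bigl(1+\ln(1+\kappa)\bigr).$$

Adding the base edges and applying Lemma 9 gives radius at most $1+\varepsilon$ and length at most
$$\Bigl[2\gamma+(1+2\gamma)(1+\gamma)(1+7\gamma)\bigl(1+\ln(1+\kappa)\bigr)\Bigr]L^*.$$
As $\gamma\to0$, the bracket tends to $1+\ln(1+\Delta/\varepsilon)$, uniformly for $\Delta\le1$. A choice of $\gamma$ depending only on $\varepsilon$ and $\delta$ proves (2). ∎

## Appendix C. Doubling Metrics and Portfolios

### C.1 Proof of Theorem 4

Write $|v|=d(r,v)$ and fix a rational $0<\gamma\le\varepsilon/10$.

**Representatives.** Scan the nonroot terminals by nondecreasing deadline. Add $v$ to a set $Z$ unless a point already in $Z$ lies within $\gamma^2|v|$ of it. Every nonroot $v$ then has a representative $z(v)\in Z$ with
$$D_{z(v)}\le D_v,\qquad d(v,z(v))\le\gamma^2|v|.$$

In an annulus $t/2<|z|\le t$, points of $Z$ are more than $\gamma^2t/2$ apart. The annulus therefore contains at most $N=\lceil(8/\gamma^2)^q\rceil$ of them.

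Put $\beta=\gamma/(2N)$. Join the representatives with $|z|\le\beta\Delta$ directly to $r$. Summing over dyadic annuli bounds this cost by $\gamma\Delta$.

At most $N\lceil\log_2(1/\beta)\rceil$ representatives remain. Apply Theorem 3 to them with $\eta=\gamma\beta$. It returns a spanning tree $T_0$ of length at most $(1+\gamma)L^*$. Every $z\in Z$ is now reached by time $D_z+\gamma|z|$.

**Repair.** List the nonroot terminals in preorder of $T_0$. The tree distances between consecutive entries sum to at most $2L(T_0)$. Divide the list greedily into blocks: a block starting at $u$ continues while the accumulated distance from $u$ is at most $\gamma|u|$.

In each block, choose a vertex $x$ of least deadline and join it to $z(x)$. This edge has length at most $2\gamma^2|u|$. For every block except the last, the accumulated distance to the next block's start exceeds $\gamma|u|$. The new edges thus cost at most $4\gamma L(T_0)+2\gamma^2\Delta$. Since $\Delta\le L^*$, the total length is at most $(1+7\gamma)L^*$.

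For $v$ in the block, $|v|\ge(1-\gamma)|u|$, $|z(x)|\le2|u|$, and $D_{z(x)}\le D_v$. The route through $z(x)$ and $x$ reaches $v$ by time
$$D_v+2\gamma|u|+2\gamma^2|u|+\gamma|u|\le D_v+5\gamma|v|.\qquad∎$$

### C.2 Proofs of Corollaries 2 and 5

Suppose an algorithm achieves length factor $c_1$ and radius factor $c_2\ge1$. For fixed $\delta>0$, run it at $D_j=(1+\delta)^j\Delta$, from $j=0$ through the first $D_j\ge(1+1/\delta)\Delta$. Also include the tree from (1) with $H=\Delta/\delta$. The number of trees depends only on $\delta$.

Let $T$ be any spanning tree. If some $D_j\ge R(T)$, the least such bound yields length at most $c_1L(T)$ and radius at most $c_2(1+\delta)R(T)$. Otherwise the height-partition tree has smaller radius than $T$ and length at most $(1+\delta)L(T)$.

For Corollary 2, use Theorem 1 with $\varepsilon=0.8065$. Then $\ln(1+1/\varepsilon)<0.8065$, so both factors are below $1.807$ for sufficiently small $\delta$. Theorem 4 gives the first assertion of Corollary 5 in the same way.

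For the second assertion, assume $\varepsilon\le1$ and compute a $(1+\delta)$-portfolio with $\delta\le\varepsilon/3$. Put
$$s=\ln(1+\delta),\qquad g(x)=\ln\frac{\mathrm{OPT}(\Delta e^x)}{M}.$$
The function $g$ is nonincreasing and eventually zero. By (1), $g(s)\le\ln(1+1/\delta)$. Hence
$$\int_{2s}^\infty\bigl(g(x-s)-g(x)\bigr)\,dx=\int_s^{2s}g(x)\,dx\le s\ln(1+1/\delta).$$

Outside a set of measure at most $2s+s\ln(1+1/\delta)/\ln(1+\varepsilon/3)$, we therefore have $x\ge2s$ and
$$\mathrm{OPT}\bigl(D/(1+\delta)\bigr)\le(1+\varepsilon/3)\,\mathrm{OPT}(D).$$
The portfolio member covering an optimal tree for $D/(1+\delta)$ has radius at most $D$ and length at most $(1+\varepsilon)\mathrm{OPT}(D)$. The exceptional measure tends to zero with $\delta$. ∎

## Appendix D. Proof of the Hardness Boundary

We use a theorem of Chlebík and Chlebíková [5], which builds on Trevisan [15]. There are constants $C_0,b_0$ such that, for every $b\ge b_0$, minimum dominating set in graphs of maximum degree at most $b$ is NP-hard to approximate within $\ln b-C_0\ln\ln b$. In particular, set cover has no constant-factor approximation unless P = NP.

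### D.1 The logarithm is necessary

Put $\ell=\ln(1/\varepsilon)$. Use the example of Section 2.1 with
$$\lambda=2\varepsilon,\qquad D=1+\lambda,\qquad b=\lfloor1/(\varepsilon\ell)\rfloor.$$
For $\varepsilon<1/2$, we have $(1+\varepsilon)D<1+2\lambda$. The root's children in any returned tree thus form a dominating set of size at most the tree's length.

A length factor $c$ would approximate minimum dominating set within $c(1+\lambda b)\le c(1+2/\ell)$. For $c=\ell-(C_0+2)\ln\ell$ and sufficiently small $\varepsilon$,
$$c(1+2/\ell)\le c+2<\ln b-C_0\ln\ln b.$$
This proves part 1 of Theorem 6.

### D.2 Radius relaxation is necessary in doubling metrics

Take a set-cover instance with sets $S_1,\dots,S_m$ and elements $e_1,\dots,e_N$. Put $h=m+N$ and define
$$d(S_i,S_j)=d(e_i,e_j)=|i-j|,\qquad d(r,S_i)=h^2,\qquad d(r,e_j)=h^2+h.$$
Let $d(S_i,e_j)$ be $h$ if $e_j\in S_i$, and $h+1$ otherwise.

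This is a metric. Set–element distances differ by at most $1$, distances within either group lie between $1$ and $h$, and triangles containing $r$ are immediate.

Map $r$ to $0$, $S_i$ to $h^2+i$, and $e_j$ to $h^2+2h+j$ on the line. Every distance changes by a factor between $1/2$ and $3$. The doubling dimension is therefore bounded by an absolute constant.

Let $D=h^2+h$. Given a cover of size $s$, join its sets to $r$, join every other set to a chosen set, and join each element to a chosen set containing it. The tree has radius $D$ and length at most $(s+1)h^2$.

Conversely, radius at most $D$ forces each element to be reached by a shortest path. It is either a child of $r$, or a child of a set that contains it and is itself a child of $r$. The root's children therefore yield a cover of size at most $L(T)/h^2$.

A constant length factor $c$ would give a $2c$-approximation for set cover. This proves part 2. ∎
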